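# COVERING PROBLEMS WITH AN EXCLUDED MINOR: A QUASI-POLYNOMIAL METHOD OF SOLUTION AND A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## Table of Contents

1. Introduction
2. Definitions and Elementary Results
3. Probes; Two Properties of Random Choices
4. Obstructions and the Assembly of a Minor
5. Frames and Light Sets
6. Computation of Optimal Covers
7. The Hard Cases
8. Comparison with Earlier Work

## Abstract

A minor of a 0–1 covering problem is obtained by fixing some of its variables and discarding redundant constraints. We classify the covering problems that exclude one fixed minor $F$. If $F$ is a minor of a disjoint union of three-vertex paths, they can be solved deterministically in quasi-polynomial time, for arbitrary positive costs and any number of 1's in a row. For every other $F$ they are NP-hard, even with unit costs and at most four 1's in a row.

The method rests on a structural theorem. Let $\nu$ be the largest number of three-vertex paths whose disjoint union is a minor of a given $m\times n$ matrix. Over all rankings of the columns, the greatest number of covers that cannot be improved by a single removal or exchange lies between $2^\nu$ and $2^{\mathrm{poly}(\nu,\log mn)}$. These covers can be listed within the latter bound.

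## 1. Introduction

A covering problem is specified by an $m\times n$ matrix $A$ of 0's and 1's and a vector $c$ of positive costs. One is to

$$\text{minimize } cy\quad\text{subject to}\quad Ay\ge(1,\dots,1),\quad y\in\{0,1\}^n .$$

We identify each row with the set of columns in which it has a 1. A *cover* is then a set of columns that meets every row.

The method of Lawler [1] forms its subproblems by two operations. Fixing $y_j=1$ removes the rows that contain $j$, and fixing $y_j=0$ removes $j$ from all rows. What remains after any number of these operations, with nonminimal rows discarded, is a *minor* of $A$. We ask for which $F$ the absence of $F$ as a minor makes the problem tractable.

The answer is expressed in terms of the path on three vertices,

$$P_3=\begin{bmatrix}1&1&0\\1&0&1\end{bmatrix}.$$

Let $sP_3$ consist of $s$ copies of $P_3$ on disjoint sets of columns.

**Theorem 1.1.** *Fix a set $F$ of rows, none containing another, and consider the covering problems with no minor isomorphic to $F$.*

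*(a) If $F$ is a minor of $sP_3$ for some $s$, these problems can be solved by a deterministic algorithm in quasi-polynomial time.*

*(b) Otherwise they are NP-hard, even when all costs are 1 and each row has at most four 1's.*

The method for (a) is enumerative. It cannot list all minimal covers, since $m$ disjoint rows of size two have $2^m$ of them and no $P_3$ minor. Instead, rank the columns by a linear order $\succ$. Call a cover *locally optimal* if none of its columns can be dropped, or replaced by one lower column, without leaving a row uncovered. Let $\nu(A)$ be the largest $s$ for which $sP_3$ is a minor of $A$, and put

$$\lambda=\lceil\log_2 mn\rceil+10 .$$

**Theorem 1.2.** *There is an absolute constant $\gamma$ with the following property. For every $A$ and every order, the locally optimal covers can be listed deterministically in time*

$$2^{((\nu(A)+1)\lambda)^\gamma}.$$

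*In particular, this bounds their number. For some order there are at least $2^{\nu(A)}$ of them.*

The constant $\gamma$ obtained is large, and the method is not offered as a practical one. Probability is used only in the analysis.

The following conventions apply throughout. The set of columns is $V$. The input matrix has at least one row, no empty row, and no row containing another. We write $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$, and we put $\ell=2\lambda$. When an integer $s\ge1$ is given, a quantity is called *moderate* if it is at most $(s\lambda)^{O(1)}$, with an absolute constant in the exponent.

## 2. Definitions and Elementary Results

A set of columns is *free* if it contains no row, and *dependent* otherwise. Free sets are the complements of covers, and we shall work mainly with them. A set $S$ is *free over* $C$ if $C\cup S$ is free.

Suppose that the variables in $C$ are fixed at 0 and some others at 1. A set $S$ of the remaining columns is free in the resulting minor exactly when it is free over $C$ in $A$. We allow a minor to have columns that lie in no row. A minor of a minor is again a minor.

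A free set $X$ is the complement of a locally optimal cover exactly when

$$X+u\ \text{ and }\ X+u-x\ \text{ are dependent whenever } u\notin X \text{ and } x\prec u. \tag{2.1}$$

We call such an $X$ locally optimal as well. For example, if the rows are $\{1,2\}$ and $\{1,3\}$, and $1\succ2\succ3$, the locally optimal free sets are $\{1\}$ and $\{2,3\}$.

**Theorem 2.1.** *$A$ has an $sP_3$ minor if and only if there are a set $C$ and columns $u_i,a_i,b_i$ with $a_i\ne b_i$ $(1\le i\le s)$ such that*

*(i) each $C+u_i+a_i$ and each $C+u_i+b_i$ is dependent;*

*(ii) every set obtained by adding to $C$ one of $\{u_i\}$ and $\{a_i,b_i\}$ for each $i$ is free.*

PROOF: Necessity is immediate. Conversely, assume (i) and (ii). If $u_i$ equalled $a_i$ or $b_i$, or if a column of the $i$th triple belonged to $C$ or to another triple, then a set in (ii) would contain a set in (i). So the $3s$ columns are distinct and lie outside $C$. A set of these columns is dependent over $C$ exactly when it contains some $\{u_i,a_i\}$ or $\{u_i,b_i\}$. Q.E.D.

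In Theorem 2.1 one may shrink $C$ to the part of it lying in $2s$ rows that witness (i). Hence $\nu(A)$ can be found by exhaustive search in time $(2mn)^{O(\nu(A)+1)}$.

**Theorem 2.2.** *(a) If $u\succ x$ implies $c_u\ge c_x$, some optimal cover is locally optimal.*

*(b) For some order there are at least $2^{\nu(A)}$ locally optimal covers.*

PROOF:

(a) Among the optimal covers, take one whose columns have the least sum of ranks.

(b) Use Theorem 2.1 with $s=\nu(A)$. Rank $C$ highest, then the $u_i$, then the $a_i$ and $b_i$, and then the remaining columns. Extend each set in (ii) by scanning the remaining columns downward, adding a column whenever the set stays free.

An omitted $u_i$ satisfies (2.1), because a lower column cannot lie in both sets in (i). Any other omitted column forms a dependent set with higher chosen columns, and so satisfies (2.1) too. The $2^s$ extensions are distinct. Q.E.D.

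## 3. Probes; Two Properties of Random Choices

To find many disjoint copies of $P_3$ in one minor, we shall gradually enlarge a set $C$ of columns fixed at 0. A copy found at one stage may be spoiled at the next. This section provides a way of choosing copies that are seldom spoiled.

Let $B$ and $Z$ be disjoint sets, and list $Z$ as $z_1,\dots,z_d$. If $B$ is free over $C$, the *depth* of $(B,Z)$ over $C$ is the least $i\ge0$ for which $B\cup\{z_{i+1},\dots,z_d\}$ is free over $C$. The depth cannot decrease as $C$ grows. It can be found by bisection with at most $\lambda$ tests of freeness.

**Theorem 3.1.** *Fix a chain $C_0\subseteq C_1\subseteq\cdots$ of sets over which $B$ is free, and list $Z$ in uniformly random order. The expected number of distinct depths along the chain is at most $L=5\lambda^2$.*

PROOF: Let $\mathcal Y_t$ consist of the sets $E\setminus(C_t\cup B)$, where $E$ is a row contained in $C_t\cup B\cup Z$. These are nonempty subsets of $Z$. The depth over $C_t$ is the greatest position at which a member of $\mathcal Y_t$ has its first element, or 0 if there is no member. The chain has at most $n+1$ distinct sets, so the families $\mathcal Y_t$ have at most $m(n+1)$ members altogether.

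For $2\le j\le d$, take the first $t$ for which $\mathcal Y_t$ has a member avoiding $z_1,\dots,z_{j-1}$. Let $Y_j$ be such a member, chosen by a fixed rule, and let $Y_j=\emptyset$ if there is no such $t$. Thus $Y_j$ is determined by $z_1,\dots,z_{j-1}$. Since depth is nondecreasing, the value $j$ can occur only if $z_j\in Y_j$.

A fixed set of size $k$ avoids the first $j-1$ positions with probability at most $e^{-k(j-1)/d}$. Hence $|Y_j|\le2\lambda d/(j-1)$, except with probability at most $m(n+1)e^{-2\lambda}\le1/n$. It follows that

$$\Pr(z_j\in Y_j)\le\frac1n+\frac{2\lambda d}{(j-1)(d-j+1)}=\frac1n+2\lambda\Big(\frac1{j-1}+\frac1{d-j+1}\Big).$$

Summing, and allowing for the values 0 and 1, gives at most $3+4\lambda(1+\ln n)\le L$. Q.E.D.

A *probe* is a triple $(u,B,D)$ with $u\in B$, $u\notin D$ and $B\subseteq D+u$. It is *active* over $C$ if

- $B$ and $D$ are free over $C$;
- $D+u$ is dependent over $C$, and so is $D+u-x$ for every $x\in D\setminus B$.

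Given two auxiliary orderings $\pi,\pi'$ of $V$, we define the *state* of the probe over $C$ as follows.

(1) If $B$ or $D$ is dependent over $C$, the state is "dead."

(2) Otherwise, list $D\setminus B$ as $z_1,\dots,z_d$ according to $\pi$, and let $\alpha$ be the depth of $(B,D\setminus B)$. If $\alpha=0$, the state is $(0,0)$.

(3) If $\alpha\ge1$, put $a=z_\alpha$ and $B'=B\cup\{z_{\alpha+1},\dots,z_d\}$. List $Z'=\{z_1,\dots,z_{\alpha-1}\}$ as $z'_1,\dots,z'_{\alpha-1}$ according to $\pi'$, and let $\beta$ be the depth of $(B',Z')$. The state is $(\alpha,\beta)$.

The probe *succeeds* if $\beta\ge1$. In that case put

$$b=z'_\beta,\qquad G=B'\cup\{z'_{\beta+1},\dots,z'_{\alpha-1}\}.$$

The sets $G$ and $G-u+a+b$ are called its *halves*. They depend on $C$ only through the state.

**Theorem 3.2.** *(a) If a probe succeeds over $C$, then $a\neq b$, each half is free over $C$, and $G+a$ and $G+b$ are dependent over $C$.*

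*(b) An active probe succeeds.*

*(c) Along a fixed increasing chain of sets $C$, the state never returns to a value it has left. If $\pi,\pi'$ are independent and uniform, the expected number of changes is at most $L^2$.*

PROOF:

(a) We have $b\in Z'$ and $a\notin Z'$. The assertions about $G$ and $G+b$ follow from the definition of $\beta$. The set $G+a$ contains $B'+a$, which is dependent over $C$ by the definition of $\alpha$. The second half is contained in $D$.

(b) Dependence of $D+u$ gives $\alpha\ge1$. Dependence of $D+u-a=B'\cup Z'$ gives $\beta\ge1$.

(c) A dead probe stays dead, and until then $(\alpha,\beta)$ is lexicographically nondecreasing. By Theorem 3.1 the expected number of values of $\alpha$ is at most $L$. Given $\pi$, the same theorem bounds by $L$ the expected number of values of $\beta$ accompanying each of them. Q.E.D.

The second property concerns a set $U$ built from many random samples. A procedure that asks only a few questions about $U$ is unlikely to extend it in a way that excludes one more sample.

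**Theorem 3.3.** *Suppose a deterministic procedure has access to a set $U$ only through at most $q$ questions of the form "is $S$ free over $U$?" Suppose it returns a set $W(U)$ that is free over $U$ whenever $U$ is free.*

*Let $\sigma_1,\dots,\sigma_{r+1}$ be independent, identically distributed subsets of $V$. Let $V_0$ consist of the columns that lie in $\sigma_1$ with probability greater than $1/(2r+2)$. Put*

$$U=V_0\cup\sigma_1\cup\dots\cup\sigma_r,\qquad U^+=U\cup\sigma_{r+1}.$$

*Then*

$$\Pr\big(U^+\cup W(U)\text{ is dependent}\big)\le\Pr(U^+\text{ is dependent})+\frac{q\lambda+1}{r+1}.$$

PROOF: Run the procedure on $U^+$. For each question $S$ answered in the negative, take the first row $E\subseteq U^+\cup S$. Let $Y$ be the union of the resulting sets $E\setminus(S\cup V_0)$. Then $Y$ is covered by the $\sigma_i$, and it belongs to a fixed family of at most $(m+1)^q\le2^{q\lambda}$ sets.

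Call an index $i$ *essential* if some element of $Y$ lies in $\sigma_i$ and in no other sample. If $r+1$ is not essential, then $Y\subseteq U$, and the run on $U$ receives the same answers as the run on $U^+$. In that case $W(U)=W(U^+)$, so $U^+\cup W(U)$ is free if $U^+$ is. By symmetry, it remains to show that the expected number of essential indices is at most $q\lambda+1$.

Fix a possible value of $Y$. Cover it by repeatedly choosing a sample that contains its first uncovered element. Every essential index must be chosen. So if there are at least $j$ of them, there is a sequence of $j$ distinct indices in which each sample contains the first element of $Y$ missed by its predecessors.

A given sequence has this property with probability at most $(2r+2)^{-j}$, and there are at most $(r+1)^j$ sequences. Summing over $Y$, the probability of at least $j$ essential indices is at most $\min(1,2^{q\lambda-j})$. The sum of these bounds over $j\ge1$ is $q\lambda+1$. Q.E.D.

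## 4. Obstructions and the Assembly of a Minor

An *obstruction* is a list of $\ell$ sets, called its *sides*, together with a list of $\ell$ probes, such that for every set $C$:

> if each side is free over $C$, then one of the probes is active over $C$.

Repetitions are allowed, so shorter lists may be padded. Given a probability distribution on obstructions, a *random side* is obtained by drawing an obstruction and then a uniform position in its list of sides.

**Theorem 4.1.** *There is a moderate integer $M$, depending only on $s$ and $\lambda$, with the following property. If, for some distribution on obstructions, the union of $M$ independent random sides is free with probability at least $1/2$, then $A$ has an $sP_3$ minor.*

PROOF: Put

$$\kappa=16s\ell,\quad T=\kappa\ell L^2,\quad q=6s\ell\lambda T,\quad r=\kappa(q\lambda+1),\quad M=5\kappa^2(r+1).$$

(a) *The initial set.* Form $V_0$, $U$ and $U^+$ from random sides as in Theorem 3.3.

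Split $M$ independent random sides into $\kappa$ equal groups. If the union of one group is dependent with probability $p$, then $(1-p)^\kappa\ge1/2$, so $p\le1/\kappa$. Also, $4\kappa(r+1)$ random sides cover $V_0$, except with probability at most $ne^{-2\kappa}\le1/\kappa$. One group is large enough to supply these sides as well as $\sigma_1,\dots,\sigma_{r+1}$. Therefore

$$\Pr(U^+\text{ is dependent})\le2/\kappa. \tag{4.1}$$

(b) *The process.* Starting from $C_0=U$, enlarge a current set in $T$ rounds. Let $C_t$ be the current set after round $t$. Each round consists of $2s$ trials, performed in turn. A trial draws an obstruction, two uniform orderings $\pi,\pi'$, and a fair coin, independently of everything else.

A trial in round $t$ takes the first of its probes that succeeds over $C_{t-1}$. If there is none, the trial *misses*. Otherwise the coin selects one half of that probe. If this half is free over the current set, it is added to that set. If not, the trial is *refused*.

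(c) *Misses are rare.* Fix the draws of all trials. The process is then a procedure of the kind considered in Theorem 3.3, returning the union of the added halves. Each trial asks at most $\ell(2+2\lambda)+1\le3\ell\lambda$ questions, so there are at most $q$ in all. By Theorem 3.3 and (4.1), a fresh random side is dependent over $C_T$ with probability at most $3/\kappa$. The same bound holds over each $C_{t-1}\subseteq C_T$.

A trial in round $t$ is independent of $C_{t-1}$. By Theorem 3.2(b), it can miss only if one of its $\ell$ sides is dependent over $C_{t-1}$. So it misses with probability at most $3\ell/\kappa$.

(d) *Refusals are rare in some round.* Draw a spare trial that takes no part in the process. Let $p_t$ be the probability that one of its probes has different states over $C_{t-1}$ and $C_t$. Theorem 3.2(c) gives $\sum_t p_t\le\ell L^2$. Fix $t$ with $p_t\le1/\kappa$.

Consider a trial in round $t$, and let $C'$ be the current set just before it. By Theorem 3.2(a), it can be refused only if one of its probes has different states over $C_{t-1}$ and $C'$. The trial is independent of this pair of sets, so this event has the same probability for it as for the spare trial. Since $C'\subseteq C_t$ and states do not return, that probability is at most $p_t$.

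(e) *Assembly.* In round $t$, the probability that some trial misses or is refused is at most $2s(3\ell+1)/\kappa\le1/2$. We can therefore fix all random choices except the $2s$ coins of this round so that at least half of the coin sequences give no miss or refusal. The set $C_{t-1}$ and the two halves of each of the $2s$ trials are now fixed.

We use the Sauer–Shelah lemma [2]: a subset of $\{0,1\}^k$ with more than $\sum_{i<s}\binom ki$ members exhibits all $2^s$ patterns on some $s$ coordinates. Since $\sum_{i<s}\binom{2s}i<2^{2s-1}$, there are $s$ trials for which every choice of one half from each has a union free over $C_{t-1}$.

Let $G_i,u_i,a_i,b_i$ belong to these trials, and put

$$C=C_{t-1}\cup\bigcup_i(G_i-u_i).$$

We have just verified condition (ii) of Theorem 2.1, and Theorem 3.2(a) gives condition (i). Q.E.D.

## 5. Frames and Light Sets

In this section and the next, **$A$ has no $sP_3$ minor**, and $M$ is the integer of Theorem 4.1.

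A *frame* consists of rows $E_0,E_1,\dots,E_p$ and distinct columns $u_1,\dots,u_p$, called *pivots*, where $1\le p\le\lambda$. We require that $u_j$ lie in $E_0$ and $E_j$, and in no $E_i$ with $i\notin\{0,j\}$. The *body* and the *pieces* of the frame are

$$H=(E_0\cup\dots\cup E_p)\setminus\{u_1,\dots,u_p\},\qquad Q_j=E_j\cap\bigcup_{0\le i\le p,\ i\ne j}E_i\quad(1\le j\le p).$$

Thus $u_j\in Q_j\subseteq E_j\subseteq H+u_j$. There are fewer than $2^{2\lambda^2}$ frames.

The simplest example has $p=1$ and $E_0=E_1=E$. Its body is $E-u_1$, and its only piece is $E$.

**Theorem 5.1.** *Given a frame, let $H^+\supseteq H$ contain no pivot. For each $j$, let $N_j\subseteq Q_j-u_j$ be such that $H^++u_j-x$ is dependent for every $x\in N_j$. Then*

$$H^+,\quad Q_1\setminus N_1,\quad\dots,\quad Q_p\setminus N_p$$

*are the sides of an obstruction.*

PROOF: For $0\le j\le p$, put

$$H_j=\big(E_0\setminus\{u_{j+1},\dots,u_p\}\big)\cup\bigcup_{i>j}(E_i-u_i).$$

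Use the $2p$ probes $(u_j,Q_j,H_{j-1})$ and $(u_j,Q_j\setminus N_j,H^+)$.

Suppose each side is free over $C$. Then $H_0=H$ is free over $C$, while $H_p=E_0$ is not. Choose $j$ such that $H_{j-1}$ is free over $C$ and $H_j$ is not.

(a) Suppose $Q_j$ is free over $C$. The set $H_{j-1}+u_j$ contains $E_j$ and $H_j$, both dependent over $C$. Their intersection lies in $Q_j$, so removing a column outside $Q_j$ leaves one of them intact. The probe $(u_j,Q_j,H_{j-1})$ is active.

(b) Suppose $Q_j$ is dependent over $C$. Then $H^++u_j$ is dependent over $C$, and it remains so when a column outside $Q_j$ is removed. By hypothesis it also remains so when a column of $N_j$ is removed. The probe $(u_j,Q_j\setminus N_j,H^+)$ is active. Q.E.D.

Call $H,Q_1,\dots,Q_p$ the *parts* of the frame. Taking $H^+=H$ and $N_j=\emptyset$ shows that the parts are the sides of an obstruction.

A set of frames is *shattered over* $W$ if every choice of one part from each frame has a union free over $W$. Let $\Phi(W)$ be the number of sets of frames shattered over $W$. Enlarging $W$ can only remove such sets. The empty set of frames is counted when $W$ is free, so $\Phi(W)>0$ exactly when $W$ is free.

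Given a free set $X_1$, call $W$ *light* for $X_1$ if

$$\Phi(X_1\cup W)>\Big(1-\frac1{2\ell}\Big)\Phi(X_1).$$

Light sets are free, and subsets of light sets are light.

**Theorem 5.2.** *(a) Every shattered set has fewer than $M^2$ frames. Hence $\ln\Phi(\emptyset)$ is moderate, and $\Phi(W)$ can be computed in time $2^{(s\lambda)^{O(1)}}$.*

*(b) For every free $X_1$, each frame has a part that is not light.*

PROOF:

(a) Otherwise take the uniform distribution on $M^2$ frames of a shattered set. With probability at least $1/2$, $M$ independent draws are distinct, and then their random sides have a free union. This contradicts Theorem 4.1. The other assertions follow by listing all sets of fewer than $M^2$ frames and all choices of parts.

(b) Suppose all parts of a frame $g$ are light. There are at most $\ell$ parts. Hence more than $\Phi(X_1)/2$ sets $\mathcal S$ are shattered over $X_1\cup\sigma$ for every part $\sigma$ of $g$.

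None of these sets contains $g$, since $H\cup Q_1$ contains the row $E_1$. For each of them, both $\mathcal S$ and $\mathcal S\cup\{g\}$ are shattered over $X_1$. This gives more than $\Phi(X_1)$ such sets, a contradiction. Q.E.D.

## 6. Computation of Optimal Covers

Fix the order $\succ$. For a row $E$ and a column $u\in E$, let

$$E^u=\{x\in E:\ x\succeq u\}.$$

A *fragment* is either a set $E^u$ or a row with at most $\lambda$ columns removed. There are fewer than $2^{2\lambda^2}$ fragments. A set has *length at most $w$* if it is a union of at most $w$ fragments.

We shall show that each locally optimal free set $X$ can be recovered from two of its subsets, both of moderate length. The first subset determines which sets are light.

**Theorem 6.1.** *For every free $X$ and every positive integer $w$, there is a set $X_1\subseteq X$, of length at most $2\ell w\ln\Phi(\emptyset)$, for which all subsets of $X$ of length at most $w$ are light.*

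PROOF: Start with $X_1=\emptyset$. While some subset of $X$ of length at most $w$ is not light, add it to $X_1$. Each addition multiplies $\Phi(X_1)$ by at most $1-1/(2\ell)$. Since $X_1$ is free, $\Phi(X_1)$ stays at least 1. Q.E.D.

The second subset lets us recognize the columns outside $X$. Local optimality supplies, for each $u\notin X$ and each lower column $x$, a row in $X+u$ that avoids $x$. There may be too many such rows to record, so the proof samples a few of them at a time.

**Theorem 6.2.** *There is a moderate integer $w$, depending only on $s$ and $\lambda$, with the following property. Let $X$ be locally optimal, and let $X_1$ be as in Theorem 6.1 for this $w$. Then there is a set $X_2\subseteq X$, of length at most $w-1$, such that $X_2\cup E^u$ is not light for $X_1$ whenever $E$ is a row with $E\setminus X=\{u\}$.*

PROOF: Put

$$\varepsilon=\frac1{8M},\qquad h=\lambda+\lceil\log_2M\lambda\rceil,\qquad w_0=M(\lambda+1+\lambda h).$$

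Let $\mathcal W$ be the family of sets of length at most $w_0$. Let $\mathcal R_0$ be the family of all sets $E\setminus E^u$, and let

$$\mathcal R_{t+1}=\{(R\cap E)\setminus W:\ R\in\mathcal R_t,\ E\text{ a row},\ W\in\mathcal W\}.$$

(a) *Marked frames.* For $0\le t\le\lambda$, a *marked frame of level $t$* is a frame whose body lies in $X$, together with sets $R_1,\dots,R_p\in\mathcal R_t$ such that

$$R_j\subseteq Q_j,\qquad |R_j|\le n/2^t,\qquad x\prec u_j\ \text{ for all }x\in R_j .$$

Since $X$ is free, $E_j\setminus X=\{u_j\}$ for $1\le j\le p$. In particular $R_j\subseteq X$.

At any level there are at most $2^{2\lambda^2}|\mathcal R_t|^\lambda$ marked frames, and $|\mathcal R_t|\le mn(m|\mathcal W|)^\lambda$. Thus their number is at most $e^\Gamma$, for a moderate integer $\Gamma$ depending only on $s$ and $\lambda$. Set

$$w=w_0(\lambda+1)(\Gamma/\varepsilon+1)+\lambda+1 .$$

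From now on, "light" means light for $X_1$. A marked frame is *alive* over a set $S$ if $S\cup(Q_j\setminus R_j)$ is light for every $j$. Enlarging $S$ cannot bring a frame to life.

(b) *Choice of $X_2$.* Start with $X_2=\emptyset$. Suppose there are a level and a set $W\in\mathcal W$, contained in $X$, such that more than a fraction $\varepsilon$ of the marked frames of that level alive over $X_2$ are not alive over $X_2\cup W$. Then add $W$ to $X_2$, and repeat.

Each level causes at most $\Gamma/\varepsilon+1$ additions. The final $X_2$ therefore has length at most $w-1$. Unless another set is named, "alive" now means alive over this $X_2$.

No marked frame of level $\lambda$ is alive. Indeed, its sets $R_j$ would be empty, so its pieces would be light. Its body is a subset of $X$ of length at most $\lambda+1$, and is light too. This contradicts Theorem 5.2(b).

We next show that an alive frame at level $t<\lambda$ gives one at level $t+1$.

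(c) *A random obstruction.* Draw an alive marked frame of level $t$ uniformly. For each $j$, form $N_j$ from $h$ independent uniform draws from $R_j$, with $N_j=\emptyset$ if $R_j=\emptyset$.

For each $x\in N_j$, (2.1) provides a row in $X+u_j-x$. Take the first such row, remove $u_j$, and adjoin the remainder to the body. The resulting set $H^+$ lies in $X$ and has length at most $\lambda+1+\lambda h$. Theorem 5.1 gives an obstruction.

Make $M$ independent draws of this kind. Let $g_i$ be the marked frame, $H_i^+$ the enlarged body, and $\sigma_i$ a random side in the $i$th draw. Note that $\sigma_i\cap X\subseteq H_i^+$, and that $\sigma_i\setminus X$ is either empty or a single pivot of $g_i$. Put

$$W_i=\bigcup_{k\ne i}H_k^+ .$$

This is a member of $\mathcal W$, contained in $X$ and independent of the $i$th draw.

By Theorem 4.1, the union of the $\sigma_i$ is dependent with probability greater than $1/2$. We exclude three events.

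1. *Some $g_i$ is not alive over $X_2\cup W_i$.* By the choice of $X_2$, this has probability at most $M\varepsilon=1/8$.

2. *For some $i$, some set $R_j$ of $g_i$ and some row $E$, the set $(R_j\cap E)\setminus W_i$ has more than $n/2^{t+1}$ elements and avoids the corresponding $N_j$.* Such a set is more than half of $R_j$, and it is determined before that $N_j$ is drawn. The probability is at most $M\lambda m2^{-h}<1/8$.

3. *The union of the $\sigma_i$ contains a row with more than $\lambda$ columns outside $X$.* A given column $u$ is a pivot of $g_i$ with probability at most $\varepsilon$. For if $u=u_j$ in some alive frame, then $E_j-u$ is a member of $\mathcal W$ contained in $X$, and no frame with pivot $u$ is alive over $X_2\cup(E_j-u)$. Distinct columns outside $X$ must come from distinct sides. So this event has probability at most $m(M\varepsilon)^{\lambda+1}<1/8$.

Fix an outcome in which none of these events occurs and the union of the $\sigma_i$ contains a row $E'_0$.

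(d) *The next frame.* Write $E'_0\setminus X=\{u'_1,\dots,u'_{p'}\}$. We have $p'\ge1$ because $X$ is free, and $p'\le\lambda$ by the exclusion of event 3.

Each $u'_k$ lies in a side $\sigma_{i(k)}$, and the indices $i(k)$ are distinct. Thus $u'_k$ is a pivot of $g_{i(k)}$. Let $E'_k$ be the row paired with it in that frame, so that $E'_k\setminus X=\{u'_k\}$. The rows $E'_0,\dots,E'_{p'}$ and these pivots form a frame whose body lies in $X$. Denote its pieces by $Q'_k$.

Fix $k$ and write $i=i(k)$. Let $Q,R,N$ be the sets belonging to the pivot $u'_k$ in the $i$th draw, so that $\sigma_i=Q\setminus N$. Since the other sides meet $X$ only inside $W_i$,

$$(E'_0\cap X)\setminus W_i\subseteq Q\setminus N. \tag{6.1}$$

Define

$$R'_k=(R\cap E'_0)\setminus W_i .$$

This set belongs to $\mathcal R_{t+1}$. It lies in $E'_k\cap E'_0\subseteq Q'_k$, and its columns are lower than $u'_k$. By (6.1) it avoids $N$, so the exclusion of event 2 gives $|R'_k|\le n/2^{t+1}$. We have obtained a marked frame of level $t+1$.

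To see that it is alive, we show that

$$Q'_k\setminus R'_k\subseteq(Q\setminus R)\cup W_i. \tag{6.2}$$

The pivot $u'_k$ lies in $Q\setminus R$. Let $x$ be another column of $Q'_k\setminus R'_k$, and suppose $x\notin W_i$. Then $x\in X$. It lies in no $E'_j$ with $j\notin\{0,k\}$, because $E'_j\cap X\subseteq W_i$. Hence $x\in E'_0$, and (6.1) gives $x\in Q$. Finally $x\notin R$, since otherwise $x\in R'_k$. This proves (6.2).

By the exclusion of event 1, $X_2\cup W_i\cup(Q\setminus R)$ is light. So is its subset $X_2\cup(Q'_k\setminus R'_k)$. As this holds for every $k$, the new frame is alive.

(e) *Conclusion.* It follows from (b) and (d) that no marked frame of level 0 is alive. If $E\setminus X=\{u\}$, take $p=1$, $E_0=E_1=E$, $u_1=u$ and $R_1=E\setminus E^u$. This is a marked frame of level 0, and hence $X_2\cup E^u$ is not light. Q.E.D.

The computation can now be described.

(1) Find $\nu(A)$ and put $s=\nu(A)+1$.

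(2) List all pairs $(X_1,X_2)$ within the length bounds of Theorems 6.1 and 6.2, with $X_1$ free.

(3) For each pair, start with $S=\emptyset$ and scan the columns from highest to lowest. Reject $u$ if some row $E\ni u$ has $E^u\subseteq S+u$ and $X_2\cup E^u$ not light for $X_1$. Otherwise add $u$ to $S$.

(4) Retain $V\setminus S$ if it is a locally optimal cover, and remove duplicates.

PROOF OF THEOREM 1.2: Let $X$ be a locally optimal free set, and consider the pair given by Theorems 6.1 and 6.2. Suppose that, when $u$ is scanned, $S$ consists of the columns of $X$ higher than $u$.

If $u\in X$, every set $X_2\cup E^u$ tested is a subset of $X$ of length at most $w$. All are light, so $u$ is accepted.

If $u\notin X$, then (2.1) gives a row $E$ with $E\setminus X=\{u\}$. It satisfies $E^u\subseteq S+u$, and Theorem 6.2 shows that $u$ is rejected.

Thus step (3) produces $X$. There are $2^{(s\lambda)^{O(1)}}$ pairs, and by Theorem 5.2(a) each is processed within a bound of the same form. The lower bound is Theorem 2.2(b). Q.E.D.

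PROOF OF THEOREM 1.1(a): If $F$ is a minor of $sP_3$ but not of $A$, then $\nu(A)<s$. Order the columns by cost, list the locally optimal covers, and take a cheapest one. It is optimal by Theorem 2.2(a). The time is $2^{(s\lambda)^{O(1)}}$ times a polynomial in the length of the costs. Q.E.D.

## 7. The Hard Cases

With unit costs, finding an optimal cover is equivalent to finding a largest free set. We reduce from computing the independence number $\alpha(G)$ of a graph $G$ of maximum degree at most three, which is NP-hard [3].

A graph is regarded as a set of two-element rows. As usual, $P_4$ is the path on four vertices, and the *claw* is the star with three leaves.

**Theorem 7.1.** *The unit-cost covering problem is NP-hard for matrices with at most four 1's in a row and no $P_4$ minor.*

PROOF: For each vertex $v$ of $G$, introduce a set $T_v$ of $\deg v+1$ columns. For each edge of $G$, introduce four columns, two assigned to each end, and make these four a row. Let $N_v$ be the set of columns assigned to $v$. Add all rows $\{t,x\}$ with $t\in T_v$ and $x\in N_v$.

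(a) Given a free set $X$, let $I$ consist of the vertices $v$ for which $X$ meets $T_v$. Then $X$ avoids $N_v$ for $v\in I$. An edge with 0, 1 or 2 ends in $I$ can contribute at most 3, 2 or 0 columns, respectively. These bounds can be attained together, with all of $T_v$ included for $v\in I$.

Write $e(I)$ for the number of edges inside $I$. The greatest size of $X$ for a given $I$ is

$$\sum_{v\in I}(\deg v+1)+3|E(G)|-\sum_{v\in I}\deg v-e(I)=3|E(G)|+|I|-e(I).$$

The maximum of $|I|-e(I)$ is $\alpha(G)$, since deleting one end of each edge inside $I$ leaves an independent set.

(b) Suppose $P_4$ is a minor, with $C$ the set of columns fixed at 0. Call $T_v\cup N_v$ a *block*.

An edge of this $P_4$ between the blocks of $v$ and $v'$ must come from a four-element row whose other two columns lie in $C$, one in $N_v$ and one in $N_{v'}$. Each column of $T_v\cup T_{v'}$ is then dependent over $C$, and so cannot belong to the $P_4$. The edge would be a component by itself, which is impossible.

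Hence the $P_4$ lies in one block. There are no edges within $T_v$, and the edges within $N_v$ are disjoint, so the path meets both sets. Each of its vertices in $T_v$ is then adjacent to each of its vertices in $N_v$. But $P_4$ has no such partition, since its complement is connected. Q.E.D.

**Theorem 7.2.** *The unit-cost covering problem is NP-hard for matrices with at most three 1's in a row and no claw minor.*

PROOF: For each vertex of $G$, introduce a group of five columns, three of which are called *ports*. Make every triple in the group a row, except the triple of ports. For each edge of $G$, add a row consisting of one port at each end, using no port twice.

(a) A free set takes at most two columns from a group, unless it takes exactly the three ports. The vertices at which it takes three are independent in $G$. Conversely, given an independent set, take the ports at its vertices and the two other columns at all remaining vertices. The largest free set therefore has size $2|V(G)|+\alpha(G)$.

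(b) Suppose there is a claw minor with center $z$ and leaves $t_1,t_2,t_3$, and let $C$ be the set fixed at 0. Then $C\cup\{t_1,t_2,t_3\}$ is free, and there are rows $E_i$ with $E_i\setminus C=\{z,t_i\}$.

If $z$ is not a port, all three rows are triples in its group. That group contains the three leaves and a column of $C$. These form a free set of four columns, which is impossible.

If $z$ is a port, at least two of the rows are triples in its group. Two leaves and a column of $C$ then form a free triple in the group that omits the port $z$. This too is impossible. Q.E.D.

PROOF OF THEOREM 1.1(b): The minors of $P_3$ include a column in no row, a one-element row and a two-element row. Also, a set of rows consisting only of the empty row, on any number of columns, is a minor of some $sP_3$.

So if $F$ is not a minor of any $sP_3$, it either has a row of size at least three, or has a graph component that is a triangle or has at least four vertices. In the latter case, deleting columns gives a triangle, a four-cycle, $P_4$ or a claw as a minor of $F$.

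If $F$ has $P_4$ or a claw as a minor, the matrices of Theorem 7.1 or 7.2 exclude $F$.

In the remaining cases, subdivide every edge of $G$ twice. This raises the independence number by exactly $|E(G)|$ [4]. Every row of a minor of the subdivided graph has at most two elements, and those with two are original edges. Such a minor contains no triangle or four-cycle, so these graphs exclude $F$. Q.E.D.

## 8. Comparison with Earlier Work

The closest earlier results concern three subjects:

(1) enumeration of minimal covers;

(2) matroids;

(3) graphs with an excluded induced subgraph.

Lawler [1] formulates Petrick's enumeration of minimal covers and points out that their number is the obstacle to using it. For graphs with no large induced matching, that number is polynomial (Balas and Yu [5]). Yolov [6] extended this to rows of bounded size with an excluded matching minor, and obtained a polynomial algorithm for those covering problems. Theorem 1.1(a) allows rows of any size and a larger family of excluded minors, at the price of quasi-polynomial time. Yolov also conjectured a polynomial bound on the number of minimal covers without the restriction on row size [7, Conjecture 5.1]. That conjecture is not settled here.

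The case $\nu(A)=0$ is classical, for the rows are then the circuits of a matroid. Indeed, if distinct rows $E,E'$ share $u$ and $(E\cup E')-u$ is free, the probe $(u,E\cap E',(E\cup E')-u)$ is active over the empty set and yields a $P_3$ minor. For a matroid there is just one locally optimal free set, and the greedy algorithm finds it [8]. Theorem 1.2 extends this fact quantitatively to all covering problems.

For graphs, excluding a graph as a minor in the present sense means excluding it as an induced subgraph. Alekseev [9] showed that the problem remains NP-hard unless every component of the excluded graph is a path or a subdivided claw. Gartland and Lokshtanov [10] gave a quasi-polynomial algorithm for paths, and Gartland et al. [11] covered all the remaining cases. Brandstädt and Mosca [12] gave a polynomial algorithm when a disjoint union of claws is excluded, and hence when $sP_3$ is excluded. Theorems 7.1 and 7.2 show that the boundary lies elsewhere once rows may have three or four 1's. I know of no earlier classification for general covering problems.

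Several devices in the proofs are adapted from other work. The count of shattered sets in Theorems 5.2(b) and 6.1 follows the disambiguation argument of Alon, Hanneke, Holzman and Moran [13]. Describing an independent set by a small subset goes back to Kleitman and Winston [14]. The symmetry argument in Theorem 3.3 is that of the sampling lemma of Gärtner and Welzl [15].

Two questions remain. One is whether polynomial time suffices in Theorem 1.1(a). The other is the classification when several minors are excluded at once, which does not follow from the case of one.
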